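# Worst-case number of constraints in inverse parametric linear/quadratic programming with one auxiliary variable

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A continuous piecewise affine function with $d$ parameters and $p$ outputs, defined on a convexly liftable partition with $N$ cells, can be recovered from the unique minimizer of a linear program with one auxiliary variable. We determine how many constraints such a representation needs. For fixed $d,p$ and domains with at most $N$ facets, the constraint set of Nguyen, Olaru and Rodriguez-Ayerbe has $\Theta(N^{\lceil d/2\rceil\lfloor (d+p+1)/2\rfloor})$ facets in the worst case. If $d\ge2$, no choice of lifting avoids this. Among all formulations with one auxiliary variable and a unique minimizer, and for $N\ge 6p+16$, the worst-case optimum is $\Theta(pN)$ constraints for linear costs and $\Theta(\min(d,p)N)$ for convex quadratic costs, with absolute constants.**

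## I. INTRODUCTION

Inverse parametric linear/quadratic programming (IPL/QP) asks for an optimization problem whose solution is a prescribed continuous piecewise affine (PWA) function. After the existence theorem of [3], a construction from differences of convex functions was given in [5], and one from convex liftings in [10]. The latter needs a single auxiliary variable. Nguyen, Olaru and Rodriguez-Ayerbe [8] extended it to unbounded partitions.

These representations are intended to simplify the implementation of PWA control laws, so the number of constraints matters too. The constraint set in [8] is specified by vertices and rays, and its facets are not counted. The removal of unnecessary constraints is treated in [9]. The related problem of finding small difference-of-convex decompositions of scalar functions is studied in [4]. We know of no earlier tight bound for the constraint set of [8], or for the best formulation with the same variables.

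This paper gives both, for liftable partitions with $N$ cells, $d$ parameters and $p$ outputs.

- The construction of [8] passes from inequalities to vertices and back to inequalities. In fixed dimensions, both conversions can attain the order of the Upper Bound Theorem on the same input (Theorem 3.1).
- With one auxiliary variable, a unique minimizer and a linear cost, $(p+1)N$ constraints suffice, and about half as many can be necessary when $N$ is large compared with $p$ (Theorem 3.2).
- With a convex quadratic cost instead, the optimal order is $\min(d,p)N$ (Theorem 3.3). Quadratic costs are therefore more economical than linear ones by a factor of order $p/d$ when $p>d$.

The upper bound $(p+1)N$ is elementary and in the spirit of [9], and no novelty is claimed for it. The proof of Theorem 3.1 uses the polytopes with large shadows of Amenta and Ziegler [1], together with the classical rigidity argument for stresses on simple cell complexes [2], [11].

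## II. PROBLEM FORMULATION

### A. Generalities and basic notions

We write $d=d_x\ge1$ and $p=d_u\ge1$. The vectors $e_j$ are the standard basis vectors, and $t_+=\max(t,0)$. A *partition* of a polyhedron $\mathcal X\subseteq\mathbb R^d$ is a finite family of full-dimensional polyhedra $\mathcal X_i$, called cells, with disjoint interiors and union $\mathcal X$. For PWA functions $f$ and $\ell$, the affine functions agreeing with them on $\mathcal X_i$ are $f_i$ and $\ell_i$.

*Definition 1:* A *convex lifting* is a continuous function $\ell:\mathcal X\to\mathbb R$, affine on each cell, with $\ell>\ell_i$ on $\mathcal X\setminus\mathcal X_i$ for every $i$.

Three published results are used.

*Fact 1 (Upper Bound Theorem [7]):* For fixed $k$, a polyhedron in $\mathbb R^k$ defined by $n$ inequalities has $O(n^{\lfloor k/2\rfloor})$ faces. One generated by $n$ points and rays has $O(n^{\lfloor k/2\rfloor})$ facets.

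*Fact 2 (Amenta and Ziegler [1]):* For fixed $k\ge2$, there are $k$-dimensional polytopes with at most $n$ facets that have a planar projection with $\Omega(n^{\lfloor k/2\rfloor})$ vertices.

*Fact 3 (Hoffman [6]):* The distance from $x$ to a nonempty polyhedron $\{x:Ax\le b\}$ is at most $C\|(Ax-b)_+\|$, with $C$ independent of $x$.

### B. Problem formulation

*Assumption 1:* The partition has at most $N$ cells and admits a convex lifting $\ell$. The function $f:\mathcal X\to\mathbb R^p$ is continuous, and affine on each cell.

When the cells have vertices, Theorem 3.1 of [8] recovers $f$ by minimizing $z$ over
$$\Pi=\operatorname{cl}\operatorname{conv}\{(x,\ell(x),f(x)):x\in\mathcal X\}.\tag{1}$$
This polyhedron is generated by the lifted vertices and extreme rays of the cells.

We compare it with all problems in the same variables $w=(z,u)\in\mathbb R\times\mathbb R^p$:
$$\min_w\ \tfrac12w^TQw+w^T(Fx+c)\quad\text{s.t.}\quad H_xx+H_zz+H_uu\le K,\tag{2}$$
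where $Q\succeq0$. The problem is *linear* if $Q=0$ and $F=0$. Its constraints are also called *rows*.

*Definition 2:* Problem (2) *recovers* $f$ if, for each $x\in\mathcal X$, it has exactly one minimizer $w(x)$, and the $u$-part of $w(x)$ is $f(x)$.

Nothing is required outside $\mathcal X$. The optimal $z$ need not be convex, or affine on the given cells.

**Problem statement:** Determine the worst-case order of the following quantities under Assumption 1:

1. the number of facets of $\Pi$;
2. the least number $m_{\rm lin}(N,d,p)$ such that every $f$ is recovered by a linear problem with at most that many rows;
3. the corresponding number $m_\kappa(N,d,p)$ for problems with $\dim\ker Q\ge\kappa$, where $0\le\kappa\le p+1$.

In particular, $m_0$ allows every convex quadratic cost.

## III. TIGHT BOUNDS

### A. Facets of the convex hull

Let $\gamma_0,\dots,\gamma_p$ each be the maximum of a finite list of affine functions on $\mathbb R^d$. Their *overlay* is the partition into the maximal regions on which $\gamma_0+\dots+\gamma_p$ is affine. This sum is a convex lifting of the overlay. Call the family *generic* if all coefficients in the lists are algebraically independent over $\mathbb Q$.

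At a point $x$, choose one maximal function from each list and subtract it from the other maximal functions of that list. Let $s(x)$ be the total number of these differences. For a generic family their gradients are linearly independent. Indeed, any $d$ or fewer such differences have independent gradients, and any $d+1$ have no common zero.

*Proposition 1:* Let $d\ge2$ and let the family be generic. Every continuous function $\psi$ that is affine on the cells of the overlay equals $\sum_k\sigma_k\gamma_k$ plus an affine function, for some constants $\sigma_k$.

*Proof:* The points with $s(x)\ge3$ lie in finitely many affine subspaces of codimension at least three. Remove these points.

Near any other point, the overlay is a single cell, two halfspaces, four quadrants, or three sectors. Quadrants come from ties in two lists, and sectors from a triple tie in one list. Let $h,h'$ denote the differences defined above. In the last three cases, continuity gives, up to an affine function,
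$$\psi=\sigma h_+,\qquad \psi=\sigma h_++\sigma'h'_+,\qquad \psi=\sigma\max(0,h,h'),$$
respectively. Hence $\psi-\sum_k\sigma_k\gamma_k$ is locally affine, where $\sigma_k$ is uniquely determined and locally constant on the tie set of $\gamma_k$.

This tie set is connected. Each wall of $\gamma_k$, meaning a common facet of two of its regions, stays connected after the removal. Walls and triple ties correspond to the edges and triangles of a regular triangulation of the convex hull of the gradients in the list. If this hull has dimension at least two, any two edges are linked by a chain of triangles sharing edges. Otherwise genericity and $d\ge2$ leave at most one wall.

Thus each $\sigma_k$ is a single constant. The function $\psi-\sum_k\sigma_k\gamma_k$ is locally affine on a connected dense open set, so it is affine. ∎

*Proposition 2:* For fixed $d$ and large $n$, there is a maximum $\lambda(\tau,x')$ of at most $n$ affine functions on $\mathbb R\times\mathbb R^{d-1}$ such that:

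- $\lambda\ge c_0\|x'\|$ for some $c_0>0$;
- $\mu(\tau)=\min_{x'}\lambda(\tau,x')$ has $V=\Omega(n^{\lceil d/2\rceil})$ affine pieces on $[0,1]$.

*Proof:* Take a polytope from Fact 2 with $k=d+1$ and the origin in its interior, and let $R$ be its polar. Then $R$ has at most $n$ vertices, and some planar section through the origin has $\Omega(n^{\lceil d/2\rceil})$ vertices. Choose coordinates $(a,a',b)$ in which this plane is $a'=0$, and put
$$\lambda(\tau,x')=\max_{(a,a',b)\in R}\,(a\tau+a'^Tx'+b).$$
The first property holds because $0\in\operatorname{int}R$.

By linear programming duality, $\mu(\tau)$ is the maximum of $a\tau+b$ over the section. After reversing the sign of $b$ if necessary, at least half of the vertices of the section give pieces of $\mu$. An affine change of $\tau$ moves all breakpoints into $(0,1)$. ∎

*Theorem 3.1:* Fix $d,p\ge1$ and let
$$E=\left\lceil\frac d2\right\rceil\left\lfloor\frac{d+p+1}2\right\rfloor .$$

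(a) Under Assumption 1, if the cells have vertices and $\mathcal X$ has at most $N$ facets, then $\Pi$ has $O(N^E)$ facets.

(b) For all large $N$, there is such an instance with $\mathcal X=\mathbb R^d$ for which $\Pi$ has $\Omega(N^E)$ facets. This holds for every convex lifting of the partition if $d\ge2$, and for a suitable lifting if $d=1$.

*Proof:* Put $D=d+p+1$.

(a) The epigraph of $\ell$ has at most $2N$ facets in $\mathbb R^{d+1}$, hence $O(N^{\lceil d/2\rceil})$ vertices and edges. Every generator of $\Pi$ comes from a vertex or an unbounded edge of this epigraph. A second application of Fact 1, in $\mathbb R^D$, gives the bound.

(b) We arrange that a section of the cone of inequalities valid on $\Pi$ is close to a product of $\lfloor D/2\rfloor$ polygons, each with $V$ vertices.

*Step 1: sites.* Let $r=\lfloor D/2\rfloor$ and $r'=\lceil D/2\rceil\ge2$. Choose $r'$ distinct points, and let $\beta_j$ be the affine function tangent to $\|x\|^2$ at the $j$-th point. Near that point choose a *site* $S_j$ on which $\beta_j$ is strictly larger than the other $\beta_i$. The site is a segment for $j\le r$, and a single point for $j>r$. The sites have $D$ endpoints in total, which we choose to span $\mathbb R^d$ affinely.

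For $k=1,\dots,p$, put $\gamma_k=\max_j\beta_{kj}$, where $\beta_{kj}$ is a small generic perturbation of $\beta_j$. Then $\gamma_k=\beta_{kj}$ near $S_j$. The values of each $\gamma_k$ at the $D$ endpoints can be perturbed independently. We may therefore assume that evaluation at these endpoints is an isomorphism from
$$U=\operatorname{span}(1,x_1,\dots,x_d,\gamma_1,\dots,\gamma_p)$$
to $\mathbb R^D$. Thus the restrictions of $\psi\in U$ to the sites are affine, can be prescribed arbitrarily, and determine $\psi$.

*Step 2: the function $\gamma_0$.* Fix $n$, take $\lambda,\mu$ from Proposition 2, and let $\eta>0$ be small. For $j\le r$, use affine coordinates $(\tau,x')$ in which $S_j=[0,1]\times\{0\}$. Put
$$\lambda_j=\max\{\lambda(\tau,x'/\eta),\ -\tau/\eta,\ (\tau-1)/\eta\},\qquad \mu_j=\mu(\tau).$$
For a point site $S_j=\{o\}$, put $\lambda_j=\|x-o\|_\infty/\eta$ and $\mu_j=0$. In both cases
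$$\lambda_j\ge\mu_j,\qquad \lambda_j(x)\ge c_1\operatorname{dist}(x,S_j)/\eta,\tag{3}$$
with $c_1>0$ independent of $\eta$. Moreover, every $x\in S_j$ is the limit, as $\eta\to0$, of points $x_\eta$ with $\lambda_j(x_\eta)=\mu_j(x)$.

The function $\max_j(\beta_{1j}+\eta^2\lambda_j)$ is a maximum of at most $r'(n+2d)$ affine functions. Perturb their coefficients by at most $\eta^3$ to obtain $\gamma_0$, so that $\gamma_0,\dots,\gamma_p$ is generic. Then $g=(\gamma_0-\gamma_1)/\eta^2$ satisfies
$$g\ge\min_j\lambda_j-O(\eta)(1+\|x\|)\ \text{ on }\mathbb R^d,\qquad g=\lambda_j+O(\eta)\ \text{ near }S_j.\tag{4}$$
For the first relation, use an index $j$ maximizing $\beta_{1j}(x)$. The second holds on a fixed neighbourhood of $S_j$, because every $\eta^2\lambda_i$ tends to zero uniformly on bounded sets.

*Step 3: the limiting product.* Define
$$\mathcal P_\eta=\{\psi\in U:\psi\le g\text{ on }\mathbb R^d\},\qquad \mathcal P_0=\{\psi\in U:\psi\le\mu_j\text{ on }S_j\text{ for all }j\}.$$
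Both are polyhedra. By Step 1, $\mathcal P_0$ is a product of $r$ unbounded polygons, and of a half-line if $D$ is odd. The vertices of each polygon are the $V$ pieces of $\mu$. So $\mathcal P_0$ has $V^r$ vertices.

The following two properties hold as $\eta\to0$.

- *If $\psi<\mu_j$ on every $S_j$, then $\psi\in\mathcal P_\eta$ for small $\eta$.* Use the first inequality of (3) near $S_j$ and the second elsewhere. Since $\psi$ grows at most linearly, they give $\lambda_j-\psi\ge\delta(1+\|x\|)$, with $\delta>0$ independent of small $\eta$. Now apply (4).
- *Every limit of points $\psi_\eta\in\mathcal P_\eta$ lies in $\mathcal P_0$.* Pass to the limit in $\psi_\eta(x_\eta)\le g(x_\eta)$.

Take a vertex $\psi^*$ of $\mathcal P_0$, a linear functional maximized on $\mathcal P_0$ only at $\psi^*$, and a small closed ball $B$ around $\psi^*$. By the two properties, the maximizers of this functional on $\mathcal P_\eta\cap B$ converge to $\psi^*$. For small $\eta$ they all lie in the interior of $B$. They then form a bounded face of $\mathcal P_\eta$, which contains a vertex.

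Using disjoint balls, fix $\eta$ so that $\mathcal P_\eta$ has at least $V^r$ vertices.

*Step 4: the instance.* Take the overlay of $\gamma_0,\dots,\gamma_p$ and
$$f=(\gamma_1-\gamma_0,\ \dots,\ \gamma_p-\gamma_0).$$
There are at most $(r')^{p+1}(n+2d)$ cells. They have vertices, because the gradients in the list of $\gamma_0$ span $\mathbb R^d$ affinely.

Let $\ell$ be $\sum_k\sigma_k\gamma_k$ plus an affine function, with all $\sigma_k>0$. For $d\ge2$, Proposition 1 shows that every convex lifting has this form.

Each $\gamma_k$ has a kink at a point near which the others are affine, so these functions are linearly independent modulo affine functions. Since $\sum_k\sigma_k\ne0$, the function $1$ and the coordinates of $(x,\ell,f)$ form a basis of $U\oplus\mathbb Rg$. Hence $\Pi$ is full-dimensional, and its cone of valid inequalities is the cone of nonnegative functions in $U\oplus\mathbb Rg$. By Farkas' lemma, this cone is generated by the constant $1$ and the facet inequalities.

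The set $g-\mathcal P_\eta$ is the section of this cone on which the coefficient of $g$ is one. Its vertices span distinct nonconstant extreme rays, so they give distinct facets. Thus $\Pi$ has at least $V^r=\Omega(n^E)$ facets. Taking $n$ proportional to $N$ completes the proof. ∎

### B. Formulations with few constraints

*Proposition 3:* Under Assumption 1, $f$ is recovered by a linear problem with at most $(p+1)N$ rows. For $0\le\kappa\le p$, it is recovered by a problem with $\dim\ker Q=\kappa$ and at most $(\min(p,d+\kappa)+1)N$ rows.

*Proof:* The cell $\mathcal X_i$ is cut out of $\mathcal X$ by the inequalities $\ell_j\le\ell_i$. The function $f-f_i$ is Lipschitz on $\mathcal X$ and vanishes on $\mathcal X_i$. Fact 3 therefore gives a constant $C$ with
$$\|f-f_i\|\le C(\ell-\ell_i)\quad\text{on }\mathcal X,\text{ for all }i.\tag{5}$$
Add an affine function to $\ell$ so that $\ell_1=1$. Then $\ell\ge1$.

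Let $P$ be an orthogonal projection of $\mathbb R^p$ whose kernel has dimension $\kappa$, and put
$$B_i=\{P(f_i(x)-f_1(x))/\ell_i(x):x\in\mathcal X_i\}.$$
This set is bounded by (5). Its affine hull has dimension at most $\min(d,p-\kappa)$, since the vectors $(\ell_i(x),P(f_i(x)-f_1(x)))$ span at most $d+1$ dimensions.

Let $Y_i$ be the vertex set of a simplex that spans $\operatorname{aff}B_i+\ker P$ and contains $B_i$ in its relative interior. Then $|Y_i|\le\min(p,d+\kappa)+1$. Choose $\varepsilon>0$ with $\varepsilon C\|y\|\le1$ for all these vertices. Consider the cost
$$\tfrac12z^2+\tfrac\varepsilon2\|P(u-f_1(x))\|^2,$$
which has the form in (2) up to terms in $x$ alone, and the rows
$$z+\varepsilon y^T(u-f_i(x))\ge\ell_i(x)\qquad(y\in Y_i,\ \text{all }i).\tag{6}$$

The point $(\ell(x),f(x))$ is feasible by (5). For $x\in\mathcal X_i$, the rows of cell $i$ are active there. The gradient of the cost is $\ell(x)(1,\varepsilon b)$ with $b\in B_i$, which is a strictly positive combination of their normals $(1,\varepsilon y)$. So the point is optimal.

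Any other minimizer has the same $z$ and $Pu$, and keeps these rows active. Its difference in $u$ lies in $\ker P$ and is orthogonal to $Y_i$, so it is zero.

If $P=0$, the same argument applies to the cost $z$. ∎

For a scalar parameter, neighbouring cells can share most of their rows.

*Proposition 4:* $m_{\rm lin}(N,1,p)\le(p+2)\lceil N/2\rceil$.

*Proof:* Merge neighbouring cells with the same affine law. Group the remaining cells into consecutive pairs, with possibly one single cell at the end. Let $\ell$ have slope jump $1$ inside each pair and slope jump $M$ between groups.

For a pair with common point $\xi$, write $f_{i+1}-f_i=(x-\xi)v$, where $v\ne0$. Choose a simplex with $0$ in its interior and with $p$ vertices on the hyperplane $y^Tv=-1$. Its last vertex has $y^Tv>0$. Use this simplex for both cells in (6), with $\varepsilon=1$. For a single cell, use any simplex with $0$ in its interior.

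The two rows belonging to a vertex with $y^Tv=-1$ coincide, so a pair contributes $p+2$ rows. At $(\ell(x),f(x))$, a row has slack zero on its own cell and slack $(1+y^Tv)|x-\xi|\ge0$ on the other cell of its pair. For large $M$, the slack increases as $x$ moves away from the group. Thus the point is feasible, and it is the unique minimizer of $z$ as in Proposition 3. ∎

### C. Lower bounds for all formulations

Let $q=\min(d,p)$ and $n\ge1$. Put $\mathcal X=\mathbb R\times[-1,1]^{d-1}$ and $\theta(t)=(1-|t|)_+$. Define two sets of *peaks*,
$$Z_1=\{-1,-3,\dots,-(2n-1)\},\qquad Z_2=\{q+2,q+4,\dots,q+2n\},$$
and the zigzag $\phi(t)=\sum_{a\in Z_1\cup Z_2}\theta(t-a)$.

Let $h_1=x_1-1$, and $h_j=x_1+x_j/3-j$ for $2\le j\le q$. Let $v_0,\dots,v_p$ be the vertices of a simplex in $\mathbb R^p$ with $0$ in its interior, and put $b_k=-(2n+2k+1)$. For a large constant $M$, define
$$f(x)=\phi(x_1)e_1+\sum_{j=1}^q h_j(x)_+\,e_j+M\sum_{k=0}^p\theta(x_1-b_k)\,v_k.\tag{7}$$
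The zigzag forces the active constraints to change often. The second term changes the Jacobian by a matrix of rank $q$ between $Z_1$ and $Z_2$. The last term forces the constraints active near the peaks to involve $z$.

Cut $\mathcal X$ along the hyperplanes $h_j=0$ and at the breakpoints of the tents in (7). These hyperplanes are disjoint within $\mathcal X$. They give $4n+2p+q+5$ cells, and the sum of the distances to them is a convex lifting. The part $\mathcal X^-=\mathcal X\cap\{x_1\le0\}$ has $2n+2p+3$ cells.

Let $T$ be the set of points whose distance from some $ae_1$, with $a$ a peak, is at most $1/2$ in the maximum norm. Propositions 5 and 6 also hold for the restriction of $f$ to $\mathcal X^-$, with $Z_2$ omitted and the same proofs.

*Proposition 5:* For large $M$, an affine function of $(x,u)$ that is nonnegative on the graph of $f$, and vanishes at a point of the graph over $T$, is identically zero.

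*Proof:* Write the function as $\alpha^Tx+y^Tu+\alpha_0$. The compact set $T$ lies in the interior of the domain. Near $T$, the function $f$ is Lipschitz and does not depend on $M$. Since $\alpha^Tx+y^Tf(x)+\alpha_0$ has a local minimum of value zero in $T$, both $\|\alpha\|$ and $|\alpha_0|$ are at most $C\|y\|$, with $C$ independent of $M$.

At $x=b_ke_1$ we have $f(x)=Mv_k$. Hence $My^Tv_k\ge-C'\|y\|$ for all $k$, with $C'$ independent of $M$. But $\min_ky^Tv_k\le-c_2\|y\|$ for some fixed $c_2>0$. For $M>C'/c_2$ this gives $y=0$, and then $\alpha=0$ and $\alpha_0=0$. ∎

Fix such an $M$. Suppose that (2) recovers $f$ with $m$ rows, none identically zero. The Karush–Kuhn–Tucker (KKT) conditions express the graph of $w(x)$ as a finite union of polyhedra, so $w$ is continuous and PWA. Outside finitely many hyperplanes, $w$ is locally affine and the set of active rows is locally constant.

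Choose a line $x(\tau)=(\tau,x')$, with $\|x'\|_\infty\le1/2$, that is contained in none of these hyperplanes. For a peak $a$, let $I_a^-$ and $I_a^+$ be the active sets just before and just after $\tau=a$. Let $W_a^\pm$ be the corresponding Jacobians of $w$ with respect to $x$. By continuity, all rows of $I_a^\pm$ are active at $x(a)$.

*Proposition 6:* The following statements hold.

(i) $I_a^-\ne I_a^+$ for every peak $a$.

(ii) $|I_a^\pm|\ge\dim\ker Q$ and $|I_a^\pm|\ge\operatorname{rank}(QW_a^\pm+F)$.

(iii) At each point of $T$, the active rows have nonzero $z$-coefficients, all of the same sign.

*Proof:* (i) Otherwise, for small $\delta>0$, the average of primal–dual solutions at $x(a-\delta)$ and $x(a+\delta)$ satisfies the KKT conditions at $x(a)$. Uniqueness would give $\phi(a)=1-\delta$, whereas $\phi(a)=1$.

(ii) Suppose that fewer than $\dim\ker Q$ rows are active. Then some nonzero direction in $\ker Q$ is orthogonal to all their normals. Small moves both ways along it are feasible, and the cost is affine along it. This contradicts uniqueness.

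For the second bound, stationarity places $Qw(x)+Fx+c$ in the span of the active normals for all $x$ in an open set. Differentiating places the columns of $QW_a^\pm+F$ in the same span.

(iii) An active row without $z$ would be identically zero by Proposition 5. Suppose that two active rows have $z$-coefficients of opposite signs. A positive combination eliminates $z$ and is zero by Proposition 5. So the two rows describe one equation, and both are active everywhere.

Any row active at any point of $T$ can be combined with one of these two in the same way. It is therefore a multiple of that equation, and is also active everywhere. The active set is then constant on $T$, contradicting (i). ∎

*Proposition 7:* For $j=1,2$, let $r_j$ be the least size of a set $I_a^\pm$ with $a\in Z_j$. Then $m\ge nr_j/2$.

*Proof:* Assume $r_j\ge1$. It suffices to show that each row belongs to $I_a^-$ for at most two peaks $a\in Z_j$.

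Near these peaks, $f(x(\tau))=\bar f(\tau)+\phi(\tau)e_1$ for a single affine map $\bar f$. Substitute $x=x(\tau)$ and $u=\bar f(\tau)+\varphi e_1$ into the rows, treating $\varphi$ as a free variable. By (iii), an active row bounds $z$ from below or from above. The two cases are symmetric, so we consider lower bounds.

Each such row $\rho$ reads $z\ge g_\rho(\tau,\varphi)$, with $g_\rho$ affine. Put $G=\max_\rho g_\rho$. The set $A_\rho=\{g_\rho=G\}\subseteq\mathbb R^2$ is closed and convex. Whenever some lower bound is active at $x(\tau)$, the active lower bounds are exactly the rows with $(\tau,\phi(\tau))\in A_\rho$.

Let $\rho\in I_a^-$. We claim that $(a,1)$ is an endpoint of the interval $A_\rho\cap\{\varphi=1\}$.

Suppose not. The set $A_\rho$ also contains $(a-\delta,1-\delta)$ for small $\delta>0$. By convexity it contains a half-disc centred at $(a,1)$ and lying below the line $\varphi=1$. On this half-disc $G=g_\rho$, so any $g_{\rho'}$ that equals $G$ at an interior point is identical to $g_\rho$.

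On both sides of $a$, the curve $(\tau,\phi(\tau))$ enters the interior of the half-disc. Both sets $I_a^\pm$ are nonempty, and by (iii) they consist of lower bounds. Hence both equal $\{\rho':g_{\rho'}=g_\rho\}$, contradicting (i).

This proves the claim. An interval has at most two endpoints. ∎

*Theorem 3.2 (linear cost):* For all $d,p\ge1$ and $N\ge2p+5$,
$$(p+1)\left\lfloor\frac{N-2p-3}2\right\rfloor\ \le\ m_{\rm lin}(N,d,p)\ \le\ (p+1)N.$$
Moreover, $m_{\rm lin}(N,1,p)=(\tfrac12+o(1))\,pN$ as $p\to\infty$ and $N/p\to\infty$.

*Proof:* The upper bound is Proposition 3. For the lower bound, restrict (7) to $\mathcal X^-$, with $n=\lfloor(N-2p-3)/2\rfloor$.

The optimal value $\nu(\tau)=c^Tw(x(\tau))$ is convex. It has a kink at every peak $a$, since otherwise the average of the minimizers at $a\pm\delta$ would be optimal at $a$. Thus its left derivatives at the $n$ peaks are distinct.

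Suppose that a row belongs to both $I_a^-$ and $I_{a'}^-$, with $a\ne a'$. Just before either peak, $dx/d\tau=e_1$ and $du/d\tau=e_1$. The row has a nonzero $z$-coefficient, so it forces the same value of $dz/d\tau$ at both places. The left derivatives of $\nu$ then agree, a contradiction.

The sets $I_a^-$ are therefore disjoint, and each has at least $p+1$ rows by Proposition 6(ii). The last assertion follows by comparing this bound with Proposition 4. ∎

*Theorem 3.3 (quadratic cost):* For all $d,p\ge1$, $0\le\kappa\le p+1$ and $N\ge6p+16$,
$$\frac{N}{64}\min(p,d+\kappa)\ \le\ m_\kappa(N,d,p)\ \le\ \big(\min(p,d+\kappa)+1\big)N.$$
In particular $m_0(N,d,p)=\Theta(\min(d,p)N)$, and this order is attained with $Q\succ0$.

*Proof:* Proposition 3 gives the upper bounds, with the linear problem covering $\kappa=p+1$.

For the lower bound, use (7) with $n=\lfloor(N-3p-5)/4\rfloor\ge N/8$. The partition has at most $N$ cells. Let $k=\dim\ker Q\ge\kappa$, and let $W_1,W_2$ be Jacobians at which the minima $r_1,r_2$ are attained.

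In the $u$-part of $W_2-W_1$, the first row is $te_1^T$ with $t\in\{-1,1,3\}$. For $2\le j\le q$, row $j$ is $e_1^T+e_j^T/3$. Hence $\operatorname{rank}(W_2-W_1)\ge q$, and Proposition 6(ii) gives
$$r_1+r_2\ge\operatorname{rank}\big(Q(W_2-W_1)\big)\ge q-k,\qquad r_1+r_2\ge2k.$$
Adding these inequalities yields $\max(r_1,r_2)\ge(q+k)/4$. By Proposition 7,
$$m\ge\frac{n(q+k)}8\ge\frac N{64}\min(p,d+\kappa).\qquad∎$$

## IV. EXAMPLES

*Example 1.* The table compares the worst-case size of $\Pi$ with the linear formulation of Proposition 3.

| $d$ | $p$ | Facets of $\Pi$ | Rows that suffice |
|---|---|---|---|
| 2 | 1 | $\Theta(N^2)$ | $2N$ |
| 4 | 1 | $\Theta(N^6)$ | $2N$ |
| 4 | 3 | $\Theta(N^8)$ | $4N$ |
| 6 | 1 | $\Theta(N^{12})$ | $2N$ |

*Example 2.* Take $d=1$, $p=20$ and $n=500$, and restrict (7) to $\mathcal X^-$, so that $N=1043$. Every linear problem (2) recovering this function has at least $10\,500$ rows, and $11\,484$ suffice. A strictly convex quadratic problem needs at most $2086$.

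*Example 3.* The lower bounds depend on the limit on auxiliary variables. For $d=1$, write $f=f_1+\sum_j(x-\xi_j)_+v_j$. Minimize $\sum_jz_j$ subject to $z_j\ge0$, $z_j\ge x-\xi_j$ and $u=f_1(x)+\sum_jz_jv_j$. This uses at most $2(N-1)+2p$ inequalities, but up to $N-1$ auxiliary variables.

## V. CONCLUSIONS

On convexly liftable partitions, the constraint set of [8] can be as large as two successive applications of the Upper Bound Theorem allow. With the same variables and a unique minimizer, it can be replaced by $O(pN)$ rows for a linear cost, or $O(\min(d,p)N)$ rows for a quadratic cost. For $N\ge6p+16$, neither order can be improved. The leading constant for linear costs when $d\ge2$, and the optimum with two or more auxiliary variables, are not determined here.
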